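# A Three-Point Proof of Accelerated Convergence for Consensus-Based Distributed SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Jiang, Balu, Hegde and Sarkar (2018) states that consensus-based distributed SGD with Nesterov momentum converges at an accelerated linear rate, up to a noise floor, on strongly convex problems. We prove it by evaluating one convex parabola at three points. Strong convexity controls the first value, convexity the second, and smoothness the third. The theorem then follows because a convex parabola lies below its chords. The proof needs no estimate sequence, auxiliary recursion or matrix inequality. It covers both algorithms of Jiang et al. with their rate and noise floor, under a weaker step-size condition. We also correct their printed statement and show by examples that the corrections are necessary.

## 1 Introduction

Agents that train a common model on private data must divide their effort between agreeing with their neighbors and decreasing their own losses. Jiang et al. [1] introduced two momentum methods that control this division, g-CDMSGD and i-CDMSGD. The result they designate as their main one is Theorem 5 of [1], for the first method. Their Theorem 6 is the same statement for the second.

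These theorems say that the expected error in a penalized objective $V$ decays like $(1-q)^k$ until it reaches a noise floor. Here $q=\sqrt{\hat H\alpha}$, where $\alpha$ is the step size and $\hat H$ is the strong convexity constant of $V$. The proof in [1] rests on three lemmas about estimate sequences, whose proofs are referred to [2, 3].

**Our contributions**: To each iteration we attach a convex parabola $\psi$ of one real variable. The usual energy $L_k$ of Nesterov's method then satisfies

$$\mathbb E_k[L_{k+1}]-\text{noise}\;\le\;\psi(1-q)\;\le\;q\,\psi(0)+(1-q)\,\psi(1)\;\le\;(1-q)L_k .$$

In detail:

- (**Proof**) We derive Theorems 5 and 6 of [1] from this chain (Theorem 1). The complete argument is in Section A.1 and cites no outside result.
- (**Hypotheses**) We need only $\alpha\hat\gamma\le1$, where $\hat\gamma$ is the smoothness constant of $V$. This replaces three conditions in [1], one of which is $\alpha\hat\gamma\le1/2$.
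- (**Statement**) The initial constant printed in [1] differs from the one its proof yields. Theorem 1 has the latter. We show that the printed inequality holds for all large $k$ and can fail for small $k$ (Propositions 1 and 2).

**Table 1:** *Comparison of proofs of the rate $1-q$.*

| Proof | Stochastic | Additional objects | What must be verified |
|---|---|---|---|
| Jiang et al. [1] | Yes | Estimate functions, their minima and their minimizers | Three lemmas, using [2, 3] |
| Aybat et al. [4] | Yes | State-space model and certificate matrix | A dissipation lemma and a parametric $3\times3$ matrix inequality |
| Liu [5] | No | A third sequence of points | Its recursion, a six-term expansion, a polarization identity and a final cancellation |
| This paper | Yes | One parabola | Its values at $0$, $1$ and $1-q$ |

**Related work**: The bound in Theorem 1 is known, and our contribution is the proof. Aybat et al. [4, Theorem 2.3] obtain the one-step contraction for noise of bounded variance from a matrix inequality. Fallah et al. [6] carry that approach to networks. Direct Lyapunov calculations with noise appear in [7], [8, Theorem 13] and [9]. The energy $L_k$ is also known [4, 10, 11, 12].

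The closest work is Liu's concise proof [5, Theorem 8] for exact gradients. It uses the same energy and the same three inequalities for the objective as we do. It combines them by expanding the energy and collecting terms, which is the calculation that the parabola removes.

Averaging two tangent inequalities with weights $q$ and $1-q$ is classical. Bounding a squared norm by convexity is familiar from analyses of three-sequence methods such as [13, 14]. Our chord inequality performs both steps at once, directly on the two-sequence method, and we have not seen this formulation elsewhere. Among recent works, [15] treats all constant momenta for deterministic composite problems through a three-sequence form. The survey [16, §4.5] presents a short derivation of acceleration for smooth convex functions by a change of coordinates.

**Outline**: Section 2 sets up the problem. Section 3 recalls the algorithms and introduces the parabola. Section 4 states the results and compares them with [1], and Section 5 concludes. All proofs are in Supplementary Section A.

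## 2 Problem Formulation

There are $N$ agents on an undirected graph. Agent $j$ holds a loss $f_j:\mathbb R^d\to\mathbb R$ and a parameter vector $\theta^j$. Write

$$\Theta=[\theta^1;\dots;\theta^N],\qquad \mathcal F(\Theta)=\sum_{j=1}^N f_j(\theta^j),\qquad \mathbf P=\Pi\otimes I_d ,$$

where $\Pi$ is the matrix of communication weights.

**Definition 1.** A differentiable function $f$ is *$H$-strongly convex and $\gamma$-smooth*, where $0<H\le\gamma$, if for all $x,y$,

$$\frac H2\|x-y\|^2\le f(x)-f(y)-\nabla f(y)^T(x-y)\le\frac\gamma2\|x-y\|^2. \tag{1}$$

**Assumption 1.** Each $f_j$ is $H_j$-strongly convex and $\gamma_j$-smooth.

**Assumption 2.** The matrix $\Pi$ is symmetric and doubly stochastic.

Symmetry is implicit in [1], where it is needed to differentiate the consensus penalty. We put $H_m=\min_jH_j$ and $\gamma_m=\max_j\gamma_j$.

## 3 Algorithms

### 3.1 Consensus with momentum

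Let $\mathbf g$ be the stacked minibatch gradient. Starting from a fixed $\Theta_0=\Theta_1$, both methods of [1] iterate, for $k\ge1$,

$$\mathbf y_k=\Theta_k+\mu(\Theta_k-\Theta_{k-1}),\qquad \Theta_{k+1}=\mathbf W\mathbf y_k-c\,\alpha\,\mathbf g(\mathbf y_k).$$

They differ in the choice of $\mathbf W$ and $c$:

- g-CDMSGD has $\mathbf W=(1-\omega)\mathbf P+\omega I$ and $c=\omega\in(0,1]$.
- i-CDMSGD has $\mathbf W=\mathbf P^\tau$ with $\tau\in\mathbb N$, and $c=1$.

### 3.2 Tools for convergence analysis

Following [1] (see also [17]), define

$$V(\Theta)=c\,\mathcal F(\Theta)+\frac1{2\alpha}\Theta^T(I-\mathbf W)\Theta,\qquad \mathcal S_k=c\,\mathbf g(\mathbf y_k)+\frac1\alpha(I-\mathbf W)\mathbf y_k .$$

Both methods become

$$\mathbf y_k=\Theta_k+\mu(\Theta_k-\Theta_{k-1}),\qquad\Theta_{k+1}=\mathbf y_k-\alpha\mathcal S_k. \tag{2}$$

Let $\hat H$ and $\hat\gamma$ be any constants for which $V$ is $\hat H$-strongly convex and $\hat\gamma$-smooth. Since $I-\mathbf W$ is positive semidefinite, one valid choice is

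$$\hat H=cH_m,\qquad\hat\gamma=c\gamma_m+\alpha^{-1}\bigl(1-\lambda_{\min}(\mathbf W)\bigr).$$

Let $\Theta^*$ be the minimizer of $V$, let $V^*=V(\Theta^*)$, and set

$$q=\sqrt{\hat H\alpha},\qquad \mu=\frac{1-q}{1+q}.$$

This momentum and the start from rest are the choices built into the estimate sequence of [1] (see Lemma 4 there).

Write $\mathbb E_k$ for expectation conditional on the minibatches drawn before step $k$. The conditional variance of $\mathcal S_k$ is $\sigma_k^2=\mathbb E_k\|\mathcal S_k\|^2-\|\mathbb E_k\mathcal S_k\|^2$.

**Assumption 3.** There are $B,B_V\ge0$ such that, for all $k$, $\mathbb E_k\mathcal S_k=\nabla V(\mathbf y_k)$ and $\sigma_k^2\le B+B_V\|\nabla V(\mathbf y_k)\|^2$.

**Assumption 4.** There is a constant $G$ such that $\mathbb E\|\nabla V(\mathbf y_k)\|^2\le G^2$ for all $k$.

The analysis uses only (1) for $V$, the recursion (2), and Assumptions 3 and 4. These are invariant under translation. In the rest of this section and in the proofs, we therefore take $\Theta^*=0$ and $V^*=0$. The energy is

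$$L_k=V(\Theta_k)+\frac1{2\alpha}\|\Theta_k-(1-q)\Theta_{k-1}\|^2 .$$

Fix $k$, and abbreviate $x=\Theta_k$, $y=\mathbf y_k$ and $p=\nabla V(y)$. The parabola is

$$\boxed{\;\psi(t)=V(y)+p^T(tx-y)+\frac1{2\alpha}\|qy+t(y-x)\|^2\;} \tag{3}$$

It is convex because its coefficient of $t^2$ is nonnegative.

**Lemma 1** (Three values). *Let Assumptions 1–3 hold and let $\alpha\hat\gamma\le1$. Then*

$$\psi(0)\le0,\qquad\psi(1)\le L_k,\qquad\mathbb E_k[L_{k+1}]\le\psi(1-q)+\alpha\sigma_k^2 .$$

## 4 Analysis and Main Results

### 4.1 Convergence analysis for g-CDMSGD and i-CDMSGD

To match the notation of [1], put

$$\phi_1(\Theta)=V(\Theta_1)+\frac{\hat H}2\|\Theta-\Theta_1\|^2,\qquad\phi_1^*=\min\phi_1=V(\Theta_1).$$

**Theorem 1** (Convergence in the strongly convex case). *Let Assumptions 1–4 hold and let $0<\alpha\le1/\hat\gamma$. Then the iterates of g-CDMSGD and of i-CDMSGD satisfy, for all $k\ge1$,*

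$$\mathbb E[V(\Theta_k)-V^*]\le\Bigl(1-\sqrt{\hat H\alpha}\Bigr)^{k-1}\bigl(\phi_1(\Theta^*)-V^*\bigr)+\sqrt{\frac{\alpha}{\hat H}}\,\bigl(B+B_VG^2\bigr). \tag{4}$$

Strong convexity gives $\phi_1(\Theta^*)-V^*\le2(\phi_1^*-V^*)$.

*Remark 1.* Each parameter enters Lemma 1 at exactly one point. The rate $q^2=\hat H\alpha$ is used at $t=0$, the momentum $\mu$ at $t=1$, and the step-size condition at $t=1-q$.

The same argument gives two refinements.

**Proposition 1** (Refinements). *Let Assumptions 1–3 hold.*

*(a) If $(1+\alpha\hat\gamma)(1+B_V)\le2$, then (4) holds without Assumption 4 and without the term $B_VG^2$.*

*(b) If Assumption 4 holds and $\alpha\hat\gamma\le1/2$, then for all sufficiently large $k$, (4) holds with $\phi_1^*$ in place of $\phi_1(\Theta^*)$.*

The step-size condition in (a) is the one found in [9, Theorem 2] for $B=0$.

### 4.2 Comparison with the printed statement

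Apart from its weaker step-size condition, Theorem 1 differs from the text of [1] in four respects.

1. **Bounded gradients.** In [1] the losses are globally Lipschitz and $\|\nabla V\|\le G$ everywhere. No strongly convex problem satisfies this, since $\|\nabla V(\Theta)\|\ge\hat H\|\Theta-\Theta^*\|$. Read literally, the printed theorem is therefore vacuous. Assumption 4 asks for the bound only along the iterates, which is where [1] uses it.

2. **The initial constant.** The printed bound has $\phi_1^*$ where (4) has $\phi_1(\Theta^*)$. The proof in [1] substitutes $\Theta=\Theta^*$ into its Lemma 5. That yields $\phi_1(\Theta^*)$, which is then written as $\phi_1^*$.

3. **Unbiasedness.** Assumption 3(a) of [1] allows biased gradients. Just before Theorem 5, however, [1] identifies the variance with $\mathbb E\|\mathcal S-\nabla V\|^2$. This identity is equivalent to unbiasedness, which we state explicitly.

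4. **The value of $\hat H$.** Both proofs use $\hat H$ as a strong convexity constant of $V$. For g-CDMSGD, [1] proposes the value
$$\omega H_m+(1-\omega)\frac{1-\lambda_2(\Pi)}{2\alpha}. \tag{5}$$
This need not be such a constant, because the penalty vanishes on consensus vectors. Theorem 1 applies to (5) whenever it is one.

None of the last three points can be avoided by a better proof.

**Proposition 2** (Necessity of the corrections). *Even for quadratic losses with $B=B_V=0$, and under all the step-size conditions of [1], inequality (4) can fail if*

*(a) $\phi_1(\Theta^*)$ is replaced by $\phi_1^*$; or*

*(b) the biased gradients $\mathcal S_k=r\nabla V(\mathbf y_k)$ with $0<r<1$ are allowed, as in Assumption 3(a) of [1]; or*

*(c) $\hat H$ is defined by (5).*

## 5 Conclusion and Future Work

The accelerated convergence of g-CDMSGD and i-CDMSGD reduces to the chord inequality for the parabola (3). The network enters only through $\hat H$ and $\hat\gamma$, and the noise only through one conditional expectation. It would be interesting to find a similar argument for time-varying networks, where the minimizer of $V$ moves between iterations.

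## A Supplementary Materials

### A.1 Proof of the main theorem

Recall that $\Theta^*=0$, $V^*=0$, and

$$\psi(t)=V(y)+p^T(tx-y)+\frac1{2\alpha}\|qy+t(y-x)\|^2,$$

where $x=\Theta_k$, $y=\mathbf y_k$ and $p=\nabla V(y)$.

**Lemma 1.** *Under Assumptions 1–3 and $\alpha\hat\gamma\le1$, we have $\psi(0)\le0$, $\psi(1)\le L_k$ and $\mathbb E_k[L_{k+1}]\le\psi(1-q)+\alpha\sigma_k^2$.*

*Proof.* **At $t=0$.** Since $q^2/\alpha=\hat H$, strong convexity gives

$$\psi(0)=V(y)-p^Ty+\frac{\hat H}2\|y\|^2\le V(0)=0 .$$

**At $t=1$.** Convexity gives $V(y)+p^T(x-y)\le V(x)$. Since $(1+q)\mu=1-q$, the vector inside the norm is

$$qx+(1+q)(y-x)=\Theta_k-(1-q)\Theta_{k-1}.$$

Hence $\psi(1)\le L_k$.

**At $t=1-q$.** The vector inside the norm is $w=y-(1-q)x$, so $\psi(1-q)=V(y)-p^Tw+\frac1{2\alpha}\|w\|^2$. By smoothness and $\alpha\hat\gamma\le1$,

$$\begin{aligned}L_{k+1}&=V(y-\alpha\mathcal S_k)+\frac1{2\alpha}\|w-\alpha\mathcal S_k\|^2\\&\le\Bigl[V(y)-\mathcal S_k^Tw+\frac1{2\alpha}\|w\|^2\Bigr]+\alpha\Bigl[\|\mathcal S_k\|^2-p^T\mathcal S_k\Bigr].\end{aligned} \tag{6}$$

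Since $\mathbb E_k\mathcal S_k=p$, the two brackets have conditional means $\psi(1-q)$ and $\sigma_k^2$. ∎

**Theorem 1.** *Under Assumptions 1–4 and $0<\alpha\le1/\hat\gamma$, inequality (4) holds for all $k\ge1$.*

*Proof.* We have $0<q\le1$ because $\hat H\le\hat\gamma$. Convexity of $\psi$ gives $\psi(1-q)\le q\,\psi(0)+(1-q)\,\psi(1)$. Lemma 1 and Assumptions 3 and 4 therefore yield

$$\mathbb E[L_{k+1}]\le(1-q)\,\mathbb E[L_k]+\alpha(B+B_VG^2).$$

Iterating and summing the geometric series,

$$\mathbb E[V(\Theta_k)]\le\mathbb E[L_k]\le(1-q)^{k-1}L_1+\frac\alpha q(B+B_VG^2).$$

This is (4), since $L_1=V(\Theta_1)+\frac{\hat H}2\|\Theta_1\|^2=\phi_1(\Theta^*)$ and $\alpha/q=\sqrt{\alpha/\hat H}$. ∎

### A.2 Proofs of the additional results

Theorem 1 does not depend on this subsection.

**Proof of Proposition 1.** Put $\ell=\alpha\hat\gamma$, which is at most $1$ in both parts. If we keep $\ell$ in (6) instead of bounding it by $1$, the coefficient of $\|\mathcal S_k\|^2$ is $\alpha(1+\ell)/2$. The term $\alpha\sigma_k^2$ in Lemma 1 then improves to

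$$\frac\alpha2\Bigl[(1+\ell)\sigma_k^2-(1-\ell)\|p\|^2\Bigr]. \tag{7}$$

(a) The hypothesis says that $(1+\ell)B_V\le1-\ell$. By Assumption 3, (7) is then at most $\alpha B$. Iterate as in Theorem 1.

(b) Put $\sigma^2=B+B_VG^2$ and $\rho=1-q\in(0,1)$. The mean of (7) is at most $\frac34\alpha\sigma^2$, so

$$\mathbb E[V(\Theta_k)]\le\rho^{k-1}\phi_1^*+\rho^{k-1}\frac{\hat H}2\|\Theta_1\|^2+\frac34\sqrt{\frac\alpha{\hat H}}\,\sigma^2 .$$

If $\sigma^2>0$, the middle term is eventually at most $\frac14\sqrt{\alpha/\hat H}\,\sigma^2$, which proves the claim.

If $\sigma^2=0$, the gradients are almost surely exact. We may assume $\Theta_1\ne0$, since otherwise every iterate is $0$. At $t=\rho$, the parabola lies below its chord by exactly $q\rho\|y-x\|^2/(2\alpha)$. Hence

$$L_{k+1}\le\rho L_k-\frac{q\rho\mu^2}{2\alpha}\|\Theta_k-\Theta_{k-1}\|^2 .$$

Dividing by $\rho^k$ and summing gives $\sum_k\rho^{-k}\|\Theta_k-\Theta_{k-1}\|^2<\infty$, so $\|\Theta_k-\Theta_{k-1}\|=o(\rho^{k/2})$. Theorem 1 and strong convexity give $\Theta_k\to0$. Therefore

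$$\|\Theta_k\|\le\sum_{j>k}\|\Theta_j-\Theta_{j-1}\|=o(\rho^{k/2}).$$

By smoothness, $V(\Theta_k)=o(\rho^k)$. This is eventually less than $\rho^{k-1}\phi_1^*$, because $\phi_1^*>0$. ∎

**Proof of Proposition 2.** Run g-CDMSGD with $N=2$, $d=1$ and

$$f_1(\theta)=f_2(\theta)=\frac{\theta^2}2,\qquad \Pi=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad\Theta_0=\Theta_1=(1,1),\qquad\mathbf g(\Theta)=r\Theta .$$

Then $\lambda_2(\Pi)=1/2$, $\Theta_k=(x_k,x_k)$ and $V(\Theta_k)=\omega x_k^2$, where

$$z_k=x_k+\mu(x_k-x_{k-1}),\qquad x_{k+1}=(1-a)z_k,\qquad a=r\omega\alpha .$$

The following arguments work for every $\mu\in[0,1]$. For $0<a<1$ this linear recursion is stable, so Assumption 4 holds. The step-size conditions of [1] here read $\alpha\hat\gamma\le1/r$, $\alpha\hat H\le1$ and $\alpha\hat\gamma\le1/2$. They hold in all three cases.

(a) Take $r=\omega=1$ and $\alpha=1/16$, so that $\hat H=\hat\gamma=1$ and $q=1/4$. Then $V(\Theta_2)=225/256$, whereas $(1-q)\phi_1^*=3/4$.

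(b) Keep $\omega=1$ and $\alpha=1/16$, and let $r\to0$. Then $V(\Theta_4)\to1$, whereas the right side of (4) is $2(3/4)^3=27/32$.

(c) Take $r=1$, $\omega=1/2$ and $\alpha=K^{-2}$ for an integer $K\ge2$. Then $a=1/(2K^2)$ and $\alpha\hat\gamma=\alpha/2+1/4$. Formula (5) gives $\hat H=1/2+K^2/8$, so $1/3<q\le1/2$. The right side of (4) at $k=K$ is therefore at most $(2/3)^{K-1}(1+K^2/8)$, which tends to $0$ as $K\to\infty$.

On the other hand, $0\le x_{k-1}-x_k\le(k-1)a$ for $1\le k\le K$. This is clear for $k=1$. If it holds up to some $k<K$, then $0\le1-ak^2\le z_k\le1$, and so

$$x_k-x_{k+1}=\mu(x_{k-1}-x_k)+az_k\in[0,ka].$$

Summing gives $x_K\ge1-aK^2/2=3/4$. Thus $V(\Theta_K)\ge9/32$ for every $K$, and (4) fails when $K$ is large. ∎
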